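# How fast can stochastic gradient methods minimize a smooth finite sum with storage of order $d^r$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the $\mathcal O(1/k)$ rate of stochastic gradient methods can be improved with a given amount of storage. The objective is an average of $n$ strongly convex functions on $\mathbb R^d$, with bounded gradients at the origin and bounded derivatives of orders $2,\dots,r+1$. A method examines one function per step for $k=\lfloor\nu n\rfloor$ steps, where $\nu$ is a fixed non-integer and $n$ is large. For storage between $Cd^r\log(nd)$ and $cd^{r+1}$ bits, we prove that the best worst-case expected error has the exact order
$$k^{-(1+r+\cdots+r^{\lfloor\nu\rfloor})},$$
with constants independent of $n$ and $d$. Averaging the first $r$ derivatives attains this rate. The lower bound covers every randomized method, even one that selects the functions adaptively and reads them in full. In particular, for $1<\nu<2$, gradient averaging reaches $\mathcal O(1/k^2)$ with three stored vectors, and any better order requires $\Omega(d^2)$ bits.

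## 1 Introduction

This paper asks what convergence rate a stochastic gradient (SG) method can reach when its storage is prescribed. We consider the problem
$$x_*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad F_*=F(x_*). \tag{1}$$
For smooth strongly convex objectives, the basic iteration
$$x_{t+1}=x_t-\alpha_t\nabla f_{i_t}(x_t)$$
has expected error $\mathcal O(1/k)$ after $k$ steps, with a constant independent of $n$.

Xu and Luo (2020) asked whether gradient averaging can improve this rate to $\mathcal O(1/k^2)$ without more storage. If every step uses a fresh sample from an unknown distribution, the worst-case answer is negative for statistical reasons (Agarwal et al., 2012). In (1), samples can be revisited, so this obstruction disappears once $k$ exceeds $n$. It is then meaningful to ask which rates are possible uniformly in $n$, and how much storage each one costs.

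Our main result, Theorem 11, answers this question for sufficiently smooth, strongly convex components (Assumptions 1 and 2). Let $k=\lfloor\nu n\rfloor$ with $\nu$ a fixed non-integer and $n$ large, and let the storage lie between $Cd^r\log(nd)$ and $cd^{r+1}$ bits. Then the optimal error has order $k^{-\gamma}$, where $\gamma=1+r+\cdots+r^{\lfloor\nu\rfloor}$. The first cases are as follows.

| Storage in bits | $0<\nu<1$ | $1<\nu<2$ | $2<\nu<3$ | $3<\nu<4$ |
|---|---|---|---|---|
| $Cd\log(nd)$ to $cd^2$ | $k^{-1}$ | $k^{-2}$ | $k^{-3}$ | $k^{-4}$ |
| $Cd^2\log(nd)$ to $cd^3$ | $k^{-1}$ | $k^{-3}$ | $k^{-7}$ | $k^{-15}$ |
| $Cd^3\log(nd)$ to $cd^4$ | $k^{-1}$ | $k^{-4}$ | $k^{-13}$ | $k^{-40}$ |

Within one row, additional storage changes only the constant. Thus no limited-memory or sketching strategy with $o(d^2)$ bits improves on the order of gradient averaging. When $\nu>1$, every further power of $d$ strictly improves the order, including the powers beyond $d^2$.

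The lower bound places no restriction on the form of the iteration. If the sampling order is independent of the data and $n\geqslant Cd^{r+1}$, it holds even when each component is described by only $\mathcal O(\log d)$ bits (Theorem 10).

The exponent $\gamma$ is the number of nodes in a complete $r$-ary tree of height $\lfloor\nu\rfloor$. We build an objective whose minimizer contains a multilinear expression in sample means, arranged along this tree. Each node contributes a factor $n^{-1/2}$. An internal node is a tensor with about $d^{r+1}$ entries, which is too many to store, so it must be read after its arguments are known. Each level of the tree therefore costs almost $n$ steps.

### 1.1 Related Work

**Gradient averaging.** Xu and Luo (2020) weight the $j$th stochastic gradient by $j^p$ and state an $\mathcal O(1/k^2)$ bound under a variance dominance hypothesis. We take up their question but do not use their bound. Remark 1 shows that the hypothesis does not suffice.

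**SVRG and SAGA.** These methods (Johnson and Zhang, 2013; Defazio et al., 2014) converge linearly on (1). At a fixed condition number, Hannah et al. (2018) showed that SVRG can gain a power of $n$ in every epoch. They proved a matching complexity bound, up to a constant factor, for a class of oblivious linear iterations. Such a constant factor leaves the exponent $\gamma$ undetermined.

**Higher-order control variates.** Gower et al. (2018) added Hessian information to SVRG, and Rodomanov and Kropotov (2016) gave a superlinear incremental Newton method. Taylor control variates are also used in Monte Carlo methods (Bardenet et al., 2017). Our algorithm is the order-$r$ version of this idea. The main contribution here is the proof that its exponent cannot be improved.

**Oracle lower bounds.** Agarwal and Bottou (2015), Woodworth and Srebro (2016), and Arjevani and Shamir (2017) treat gradient, proximal or second-order access to the components. We allow arbitrary access to the current component and limit only the number of bits retained.

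**Storage lower bounds.** Bounds with thresholds up to about $d^2$ are known for streaming regression (Sharan et al., 2019; Dagan et al., 2019) and for first-order convex optimization (Marsden et al., 2022; Menart et al., 2026). We know of no published result that determines the finite-sum rate at every power of $d$.

**Communication arguments.** Our induction follows the pattern of pointer chasing (Nisan and Wigderson, 1993) and uses the transportation inequality of Talagrand (1996). The coloring argument in Section 4.5 is adapted from lower bounds for branching programs (Alon and Maass, 1988; Beame et al., 2003).

### 1.2 Paper Organization

Section 2 specifies the objectives and the admissible methods, and Section 3 describes the averaging method. Section 4 proves its rate, establishes the lower bounds, and combines them. Section 5 concludes.

## 2 Assumptions

Fix an integer $r\geqslant1$, numbers $0<l<L$, and a non-integer $\nu>0$. Put
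$$k=\lfloor\nu n\rfloor,\qquad P=\lfloor\nu\rfloor,\qquad \gamma_j=1+r+\cdots+r^j,\qquad \gamma=\gamma_P .$$
The letters $c$ and $C$ denote positive constants that depend only on $r,l,L,\nu$ and may change from line to line.

A tensor $T$ of order $a$ is an $a$-linear form. Its norm $\|T\|$ is its supremum over unit vectors, $\|T\|_F$ is the Euclidean norm of its entries, and $T[\cdot,u_2,\dots,u_a]$ is regarded as a vector. For a random vector, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

### 2.1 Assumption on the objective

**Assumption 1 (Smooth, strongly convex components).** Each $f_i$ is $r+1$ times continuously differentiable, and for all $x$,
$$lI\preceq\nabla^2f_i(x)\preceq LI,\qquad \|\nabla^af_i(x)\|\leqslant L\quad(3\leqslant a\leqslant r+1).$$

The second condition is void when $r=1$. The first gives
$$\frac l2\|x-x_*\|^2\leqslant F(x)-F_*\leqslant\frac L2\|x-x_*\|^2. \tag{2}$$

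### 2.2 Assumption on the variance

**Assumption 2 (Bounded initial gradients).** $\|\nabla f_i(0)\|\leqslant L$ for all $i$.

Consequently $x_*$ lies in the ball $\mathcal B=\{x:\|x\|\leqslant R\}$, where $R=L/l$. On this ball, $\|\nabla f_i\|\leqslant2LR$.

### 2.3 Assumption on the iteration

**Assumption 3 (Storage $S$).** The method has a state $\omega_t\in\{0,1\}^S$, with $\omega_0$ fixed. At step $t=1,\dots,k$, it computes an index $i_t$ from $\omega_{t-1}$, and then computes $\omega_t$ from $\omega_{t-1}$ and the entire function $f_{i_t}$. Its output $\hat x$ is computed from $\omega_k$. All these maps are measurable and may depend on $t$ and on a random seed independent of the objective.

Neither the seed nor the computation within a step is charged. We call the sampling order *data independent* if the seed alone determines $i_1,\dots,i_k$. The optimal error is
$$\mathcal E(S)=\inf_{\text{methods}}\ \sup_{f_1,\dots,f_n}\mathbb E[F(\hat x)-F_*],$$
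where the methods satisfy Assumption 3 and the components satisfy Assumptions 1 and 2.

## 3 Algorithms

### 3.1 Methods

Let $\delta=n^{-\gamma-1}d^{-r}$, and let $[\cdot]_\delta$ round every entry toward zero to a multiple of $\delta$. At an anchor $y\in\mathcal B$, one sweep through the components produces the averages
$$U_a=\frac1n\sum_{i=1}^n[\nabla^af_i(y)]_\delta,\qquad a=1,\dots,r. \tag{3}$$
We use them to correct the stochastic gradient:
$$g(x,i)=\nabla f_i(x)+\sum_{a=1}^r\frac{\big(U_a-\nabla^af_i(y)\big)[\cdot,x-y,\dots,x-y]}{(a-1)!}. \tag{4}$$
For $r=1$, this is the SVRG direction, and only $x$, $y$ and the averaged gradient are stored.

**Algorithm 1 (Derivative averaging of order $r$).** Set $y_{-1}=0$ and $m=\lfloor(\nu-P)n/(P+1)\rfloor$. For each stage $j=0,\dots,P$:

1. Set $y=x_0=y_{j-1}$.
2. If $j=0$, let $g(x,i)=\nabla f_i(x)$. Otherwise compute (3) and define $g$ by (4).
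3. For $t=0,\dots,m-1$, draw $i$ uniformly and independently, and set
$$x_{t+1}=\big[\operatorname{proj}_{\mathcal B}\big(x_t-\alpha_tg(x_t,i)\big)\big]_\delta .$$
4. Set $y_j=x_m$.

Return $\hat x=y_P$.

The algorithm takes $Pn+(P+1)m\leqslant k$ steps, in a data-independent order. It stores $\mathcal O(d^r)$ numbers, each a multiple of $\delta$ of magnitude at most $Cn$. It therefore satisfies Assumption 3 with $S\leqslant Cd^r\log(nd)$ whenever $n\geqslant2$.

**Remark 1.** Apply the iteration of Xu and Luo, with weights $j^p$ and stepsizes $s/(j+\sigma)$, to $F(x)=x^2/2$. Use the stochastic gradients $x+\xi_j$, where the $\xi_j$ are independent random signs, and start at $0$. All iterates have mean zero, so the variance dominance hypothesis holds.

By linearity, $x_k=-\sum_{j<k}w_{kj}\xi_j$, and $\sum_jw_{kj}$ is the noiseless iterate for $(x-1)^2/2$. The noiseless error and averaged gradient obey a linear recursion with matrix $I-A/k+o(1/k)$, where the $2\times2$ matrix $A$ has trace $p+1>0$ and determinant $s(p+1)>0$. This recursion is stable, so $\sum_jw_{kj}\to1$. The Cauchy–Schwarz inequality then gives $\mathbb Ex_k^2\geqslant(1-o(1))/k$.

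### 3.2 Stepsize Policy

With $M=L(4R)^r$ and $\bar q=2r^P$, every stage of Algorithm 1 uses
$$\alpha_t=\frac s{t+\sigma},\qquad s=\frac{\gamma+1}l,\qquad \sigma=\frac{2\bar qM^2s}{l}. \tag{5}$$
In particular, $2\bar qM^2\alpha_t\leqslant l$ and $\alpha_t\leqslant1/L$.

## 4 Convergence Results

### 4.1 Mean-Variance Framework

Each stage raises the previous error to the power $r$, so we need higher moments. We use the standard smoothness inequality for $L^q$.

**Lemma 2.** Let $q\geqslant2$, and let $X,Z$ be bounded random vectors with $\mathbb E[Z\mid X]=0$. Then
$$\|X+Z\|_{L^q}^2\leqslant\|X\|_{L^q}^2+(q-1)\|Z\|_{L^q}^2.$$

*Proof.* We may assume that $X$ is not almost surely zero. Then $\psi(t)=\mathbb E\|X+tZ\|^q$ is positive and $\psi'(0)=0$. Hölder's inequality gives $\psi''\leqslant q(q-1)\psi^{1-2/q}\|Z\|_{L^q}^2$. Hence $(\psi^{2/q})''\leqslant2(q-1)\|Z\|_{L^q}^2$, and we integrate twice. ∎

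### 4.2 Variance Analysis

Put $w_0=1$, and put $w_j=\|y_{j-1}-x_*\|^r$ for $j\geqslant1$.

**Lemma 3.** Under Assumptions 1 and 2, for $0\leqslant j\leqslant P$ and $2\leqslant q\leqslant\bar q$,
$$\|y_j-x_*\|_{L^q}\leqslant C\big(n^{-1/2}\|w_j\|_{L^q}+n^{-\gamma/2}\big).$$

*Proof.* Write $g(x,i)=\nabla F(x)+Z+e$, where $Z$ has mean zero over $i$ and $e$ is the rounding error from (3). On $\mathcal B$ we have $\|e\|\leqslant Cn^{-\gamma-1}$.

For $j\geqslant1$, $Z$ is the centered Taylor remainder of $\nabla f_i$ about $y$, so $\|Z\|\leqslant2L\|x-y\|^r$. For $j=0$, $\|Z\|\leqslant4LR$. In both cases,
$$\|Z\|\leqslant M(\|x-x_*\|+w_j).$$

Let $a_t=\|x_t-x_*\|_{L^q}$. An exact gradient step contracts by the factor $1-\alpha_tl$, and projection is nonexpansive. Moreover, (5) gives
$$(1-\alpha_tl)^2+2(q-1)M^2\alpha_t^2\leqslant1-\alpha_tl.$$
Lemma 2 therefore yields
$$a_{t+1}\leqslant\Big((1-\alpha_tl)a_t^2+2qM^2\alpha_t^2\|w_j\|_{L^q}^2\Big)^{1/2}+Cn^{-\gamma-1}.$$
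The square root is increasing and $1$-Lipschitz as a function of $a_t$. Thus $a_t\leqslant\sqrt{b_t}+Ctn^{-\gamma-1}$, where $b_0=4R^2$ and
$$b_{t+1}=\Big(1-\frac{\gamma+1}{t+\sigma}\Big)b_t+\frac{\Gamma}{(t+\sigma)^2},\qquad \Gamma=2qM^2s^2\|w_j\|_{L^q}^2.$$
Since $\gamma+1\geqslant2$, induction gives
$$b_t\leqslant4R^2\Big(\frac\sigma{t+\sigma}\Big)^{\gamma+1}+\frac\Gamma{t+\sigma}.$$
Take $t=m$, and use $m\leqslant n$ and $m+\sigma\geqslant cn$. ∎

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E[F(\hat x)-F_*]\leqslant Cn^{-\gamma}$.

*Proof.* Let $q_j=2r^{P-j}$. For $j\geqslant1$ we have $\|w_j\|_{L^{q_j}}=\|y_{j-1}-x_*\|_{L^{q_{j-1}}}^r$ and $\gamma_j=1+r\gamma_{j-1}$. Lemma 3 gives $\|y_j-x_*\|_{L^{q_j}}\leqslant Cn^{-\gamma_j/2}$ by induction. Apply (2) with $j=P$. ∎

### 4.3 Hard Objectives

We now turn to the lower bound. Assume $d\geqslant\gamma$, and let $D$ be the largest power of two with $\gamma D\leqslant d$. From here on, tensors act on $\mathbb R^D$ and have order $1$ or $r+1$. A *Gaussian tensor* has independent $\mathcal N(0,1/D)$ entries.

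**Lemma 5.** Suppose a random tensor $W$ satisfies $\mathbb E\exp(D\,W[u_1,\dots,u_a])\leqslant e^{AD}$ for all unit vectors $u_1,\dots,u_a$. There is $K(A)$, depending only on $A$ and $r$, such that
$$\mathbb P\big(\|W\|>K(A)+2t\big)\leqslant e^{-D(1+t)}\qquad(t\geqslant0).$$

*Proof.* The unit sphere has a $1/(2a)$-net with at most $(1+4a)^D$ points. The norm $\|W\|$ is at most twice the maximum of $W$ over $a$-tuples from the net. Markov's inequality and a union bound give the claim with $K(A)=2\big(A+1+(r+1)\log(4r+5)\big)$. ∎

Gaussian tensors satisfy the hypothesis with $A=1/2$, so their norms have moments bounded independently of $D$. Tensors with independent uniform entries $\pm D^{-1/2}$ also satisfy it with $A=1/2$. Put $K_0=K(1/2)$ and $K=K(e^{K_0})\geqslant K_0$.

Let $V$ be the complete $r$-ary tree with leaves at height $0$ and root $o$ at height $P$. It has $\gamma$ nodes. Write $|v|$ for the size of the subtree rooted at $v$. For vectors indexed by $V$, write $x_{v\bullet}$ for the list of those at the children of $v$. This list is empty at a leaf.

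Given tensors $W_v$, of order $1$ at the leaves and $r+1$ elsewhere, define recursively
$$z_v(W)=W_v[\cdot,z_{v\bullet}(W)]. \tag{6}$$
The root value $z_o(W)$ is linear in each $W_v$ separately.

Divide $\gamma D$ coordinates of $x\in\mathbb R^d$ into blocks $x_v\in\mathbb R^D$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Given tensors $T_{v,i}$ of norm at most $K$, set
$$f_i(x)=\frac{l+L}2\Big(\frac12\|x\|^2-\beta\,\chi(\|x\|^2)\sum_{v\in V}T_{v,i}[x_v,x_{v\bullet}]\Big). \tag{7}$$
Every derivative of the term multiplied by $\beta$ is bounded independently of $d$ and $n$. We fix a constant $\beta\in(0,1]$ small enough that Assumptions 1 and 2 hold. Put
$$W_v=n^{-1/2}\sum_{i=1}^nT_{v,i},\qquad \theta=\beta n^{-1/2}.$$

**Lemma 6.** If $n\geqslant C$ and $\|W_v\|\leqslant K$ for all $v$, then the root block of the minimizer satisfies
$$\|\theta^{-\gamma}(x_*)_o-z_o(W)\|\leqslant C/n.$$

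*Proof.* Set the unused coordinates to zero and write $x_v=\theta^{|v|}u_v$. Inside the unit ball, the stationarity equations are
$$u_v=W_v[\cdot,u_{v\bullet}]+\theta^{2(|v'|-|v|)}\,\nabla_{u_v}W_{v'}[u_{v'},u_{v'\bullet}], \tag{8}$$
where $v'$ is the parent of $v$. The last term is absent at the root.

We have $\|z_v\|\leqslant K^\gamma$. Put $\Lambda=K^\gamma+1$, $C_0=K\Lambda^r$, and $C_h=C_0+rK\Lambda^{r-1}C_{h-1}$. Consider the set on which $\|u_v-z_v\|\leqslant C_h\theta^2$ for every $h$ and every node $v$ of height $h$.

For large $n$, all $\|u_v\|\leqslant\Lambda$ on this set. The last term of (8) then has norm at most $C_0\theta^2$. The first term equals $z_v$ at a leaf, and is within $rK\Lambda^{r-1}C_{h-1}\theta^2$ of $z_v$ at height $h\geqslant1$.

The right side of (8) therefore maps the set into itself, and Brouwer's theorem gives a solution in it. For large $n$ the corresponding $x$ has norm less than $1$, so it is the unique minimizer. ∎

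### 4.4 Storage Analysis

We regard each component as a player. Player $i\in\{1,\dots,n\}$ holds Gaussian tensors $(G_{v,i})_{v\in V}$ and private randomness, all independent.

The players write messages on a common board in phases $0,\dots,P$. The board determines the next writer, and each message depends on the board and the writer's own data. The number of messages in each phase and their lengths are fixed in advance, with $B$ bits in total. The final board determines an output $y$. Public randomness is allowed.

**Lemma 7.** For each $\rho\in(0,1]$ there is $\epsilon_0=\epsilon_0(\rho,r,P)>0$ with the following property. Suppose that at least $\rho n$ players are silent in each phase, and that
$$\max\Big(\frac1n,\ \frac1D,\ \frac B{nD^{r+1}}\Big)\leqslant\epsilon_0.$$
Then, with $W_v=n^{-1/2}\sum_iG_{v,i}$,
$$\mathbb P\big(\|y-z_o(W)\|\geqslant\tfrac12\rho^{\gamma/2}\big)\geqslant\tfrac14 .$$

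*Proof.* Condition on the public randomness. It suffices to show that the probability has lower limit at least $1/2$ along every sequence of protocols for which the displayed maximum tends to zero. We write $o(1)$ for vectors whose norms tend to zero in probability.

Let $N=\lceil\rho n\rceil$, and let $A_h$ consist of the first $N$ players who are silent in phase $h$. Give each player one extra independent uniform variable for each height; the protocol does not use these variables. The *height-$h$ data* of a player are its tensors at height $h$ and the corresponding uniform variable. Let $Y_i$ be everything held by player $i$.

We use two standard facts.

* **Independence.** Suppose that items are disclosed one at a time. Each is a function of the earlier items and of one $Y_i$, with $i$ determined by the earlier items. Then the $Y_i$ remain conditionally independent, and a disclosure by one player does not change the conditional law of another.
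* **Transportation** (Talagrand, 1996). Any law $\mu$ on a Euclidean space can be coupled with $\mathcal N(0,I/D)$ at mean squared distance at most $(2/D)\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I/D))$.

For the analysis, we make additional disclosures between the phases. Starting with the trivial $\sigma$-field $\mathcal C_0$, define:

* $\mathcal A_h$ by adding to $\mathcal C_h$ the messages of phase $h$, and then the height-$h$ data of the players outside $A_h$;
* $\mathcal C_{h+1}$ by adding to $\mathcal A_h$ the remaining height-$h$ data, and the parts $G^\parallel_{v,i}$ of the height-$(h+1)$ tensors defined in Step 1.

We prove by induction that every node $v$ of height $h$ satisfies
$$z_v=a_v+\rho^{|v|/2}g_v+o(1),\qquad g_v=N^{-1/2}\sum_{i\in A_h}\zeta_{v,i}. \tag{9}$$
Here $a_v$ is $\mathcal A_h$-measurable, and $\zeta_{v,i}$ is determined by $\mathcal A_h$ and the height-$h$ data of player $i$. Given $\mathcal A_h$, all the $\zeta_{v,i}$ at height $h$ are independent $\mathcal N(0,I/D)$ vectors.

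For $h=0$, take $\zeta_{v,i}=G_{v,i}$ and $a_v=n^{-1/2}\sum_{i\notin A_0}G_{v,i}$. The players in $A_0$ have disclosed nothing, so the claim holds. Now assume it at height $h$, and let $v$ range over the nodes of height $h+1$.

*Step 1: removing the known directions.* For each child $u$ of $v$, let $E_u$ be the orthogonal projection onto $a_u^\perp$. Obtain $G^\perp_{v,i}$ from $G_{v,i}$ by applying $E_u$ in the argument belonging to each child $u$. Put $G^\parallel_{v,i}=G_{v,i}-G^\perp_{v,i}$.

This is an orthogonal decomposition determined by $\mathcal A_h$. The tensor $G^\perp_{v,i}$ vanishes whenever the argument of some child $u$ equals $a_u$.

*Step 2: coupling with fresh tensors.* Just before the $G^\parallel_{v,i}$ are disclosed, the available information consists exactly of the board so far and all data of heights at most $h$. The height-$(h+1)$ tensors are independent of those data, and the board has at most $B$ bits. Their conditional law therefore has expected divergence at most $B$ from the Gaussian law.

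Under the Gaussian law, the two parts from Step 1 are independent. By the chain rule for divergence, the same bound $B$ holds for the law of all the $G^\perp_{v,i}$ given $\mathcal C_{h+1}$, relative to the law of projected Gaussian tensors. This conditional law is a product over the players, so its divergence is the sum of their divergences.

Apply the transportation inequality to each player, using its extra uniform variable to realize the coupling. We obtain
$$G^\perp_{v,i}=\widetilde G_{v,i}+\Delta_{v,i},\qquad \sum_{v,i}\mathbb E\|\Delta_{v,i}\|_F^2\leqslant\frac{2B}D. \tag{10}$$
Given $\mathcal C_{h+1}$, the $\widetilde G_{v,i}$ are independent projected Gaussian tensors.

Each disclosure between $\mathcal A_h$ and $\mathcal C_{h+1}$ depends only on $\mathcal A_h$ and the disclosing player's own data. Hence the coupling for player $i$, and in particular $\Delta_{v,i}$, can be chosen to depend only on $\mathcal A_h$ and $Y_i$.

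*Step 3: the coupling error is small in the fresh directions.* Put $e_{v,i}=\Delta_{v,i}[\cdot,g_{v\bullet}]$. Let $g_u^{(i)}$ be the sum in (9) with the term of player $i$ omitted, if it is present.

Given $\mathcal A_h$ and $Y_i$, the $g_u^{(i)}$ are independent centered Gaussian vectors with covariance at most $I/D$. Consequently,
$$\mathbb E\|\Delta_{v,i}[\cdot,g^{(i)}_{v\bullet}]\|^2\leqslant D^{-r}\,\mathbb E\|\Delta_{v,i}\|_F^2.$$
By Lemma 5, $\|\Delta_{v,i}\|\leqslant\|G_{v,i}\|+\|\widetilde G_{v,i}\|$ has bounded moments of every order. So do $\|g_u\|$ and $\sqrt N\|g_u-g_u^{(i)}\|$. By Hölder's inequality, restoring the omitted terms changes the vector by $\mathcal O(N^{-1/2})$ in $L^2$. Together with (10), this gives
$$\frac1n\sum_{i=1}^n\mathbb E\|e_{v,i}\|^2\leqslant\frac{4B}{nD^{r+1}}+\mathcal O(1/N)\longrightarrow0. \tag{11}$$

*Step 4: the next phase.* The norms of $W_v$ and of the child values $z_u$ are bounded in probability. We may therefore replace each $z_u$ in (6) by $\hat z_u=a_u+\rho^{|u|/2}g_u$, at a cost $o(1)$. By Step 1,
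$$z_v=n^{-1/2}\sum_iG^\parallel_{v,i}[\cdot,\hat z_{v\bullet}]+\rho^{(|v|-1)/2}\,n^{-1/2}\sum_iG^\perp_{v,i}[\cdot,g_{v\bullet}]+o(1).$$
The vectors $g_u$ are $\mathcal C_{h+1}$-measurable. Thus the first sum, and the terms of the second with $i\notin A_{h+1}$, are $\mathcal A_{h+1}$-measurable. We include them in $a_v$.

Given $\mathcal A_{h+1}$, the players in $A_{h+1}$ are independent and retain their conditional laws given $\mathcal C_{h+1}$. Therefore
$$n^{-1/2}\sum_{i\in A_{h+1}}\big(e_{v,i}-\mathbb E[e_{v,i}\mid\mathcal C_{h+1}]\big)$$
has second moment at most the left side of (11), and is $o(1)$. We include the contribution of the conditional means in $a_v$ as well.

The remaining terms have the form
$$\widetilde G_{v,i}[\cdot,g_{v\bullet}]=\lambda_v\zeta_{v,i},\qquad \lambda_v=\prod_{u\text{ child of }v}\|E_ug_u\|,$$
where the $\zeta_{v,i}$ have the required measurability and conditional law. Since $\lambda_v\to1$ in probability and $N/n\to\rho$, we obtain (9) at height $h+1$.

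Finally, $y-a_o$ is $\mathcal A_P$-measurable, while $g_o$ is symmetric given $\mathcal A_P$. With probability at least $1/2$ we have $\langle y-a_o,g_o\rangle\leqslant0$, and then
$$\|y-a_o-\rho^{\gamma/2}g_o\|\geqslant\rho^{\gamma/2}\|g_o\|.$$
Since $\|g_o\|\to1$ in probability, (9) completes the proof. ∎

**Theorem 8.** Let $n\geqslant C$, $d\geqslant C\log n$ and $S\leqslant cd^{r+1}$. For every method satisfying Assumption 3, there are components satisfying Assumptions 1 and 2 for which
$$\mathbb E[F(\hat x)-F_*]\geqslant cn^{-\gamma}.$$

*Proof.* In (7), take $T_{v,i}=G_{v,i}$ if $\|G_{v,i}\|\leqslant K$, and $T_{v,i}=0$ otherwise. By Lemma 5, with probability at least $1-(n+1)\gamma e^{-D}\geqslant7/8$, no tensor is discarded and all $\|W_v\|\leqslant K$.

Simulate the method by letting player $i_t$ write $\omega_t$ on the board. This uses $B=kS$ bits. Put
$$\rho=\frac{P+1-\nu}{2(P+1)}>0. \tag{12}$$
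For large $n$, the steps can be divided into $P+1$ consecutive phases, each of length at most $(1-\rho)n$. At least $\rho n$ players are silent in each phase, so Lemma 7 applies to $y=\theta^{-\gamma}\hat x_o$.

Combining it with Lemma 6, we find that with probability at least $1/8$,
$$\|\hat x-x_*\|\geqslant\theta^\gamma\big(\tfrac12\rho^{\gamma/2}-C/n\big).$$
By (2), the error averaged over the random components is at least $cn^{-\gamma}$. Some fixed choice of components has at least this error. ∎

The board retains all earlier states. Hence Theorem 8 also holds for methods with unlimited storage that extract at most $cd^{r+1}$ bits from the current component in each step.

### 4.5 Components with Short Descriptions

The components in the preceding proof are too large to store individually. We now show that, for data-independent orders, the same bound holds with very small components. The obstacle is then the storage of their average.

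**Lemma 9.** For $a\in\{1,r+1\}$, there is a law on at most $2D^a$ tensors of order $a$ and norm at most $K_0$ that is invariant under negation and has covariance $I/D$. Independent samples $T_i$ from it have the following properties.

1. If $n\geqslant D^2$, then $\|n^{-1/2}\sum_{i\leqslant n}T_i\|\leqslant K$ with probability at least $1-e^{-D}$.
2. For every $\eta>0$ there is $C_\eta$ such that, if $N\geqslant C_\eta D^a$, then $T_1,\dots,T_N$ can be coupled with a Gaussian tensor $G$ so that
$$\mathbb E\Big\|N^{-1/2}\sum_{i\leqslant N}T_i-G\Big\|_F^2\leqslant\eta D^{a-1}.$$

*Proof.* By Lemma 5, some tensor $T^0$ with entries $\pm D^{-1/2}$ has norm at most $K_0$. Let $\Sigma_1,\dots,\Sigma_D$ be the diagonal matrices formed from the rows of a Hadamard matrix. For $b\in\{1,\dots,D\}^a$, put
$$T^b[u_1,\dots,u_a]=T^0[\Sigma_{b_1}u_1,\dots,\Sigma_{b_a}u_a].$$
These tensors have the same norm as $T^0$ and form an orthogonal basis with $\|T^b\|_F^2=D^{a-1}$. The uniform law on $\{\pm T^b\}$ therefore has covariance $I/D$.

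For unit arguments, $Z=T_i[u_1,\dots,u_a]$ is centered, $|Z|\leqslant K_0$, and $\mathbb EZ^2=1/D$. If $n\geqslant D^2$, then $\mathbb Ee^{DZ/\sqrt n}\leqslant1+e^{K_0}D/n$. Lemma 5 gives the first property.

For the second, let $\psi(t)$ be the least mean squared distance between a normalized sum of $t$ random signs and a standard normal variable, with $\psi(0)=0$. Then $\psi\leqslant4$. The central limit theorem and equality of the second moments give $\psi(t)\to0$.

Let $N_b$ count the samples equal to $\pm T^b$, and put $\lambda=\mathbb EN_b=N/D^a$. Given the counts, couple the normalized sign sum for each $b$ optimally with a standard normal $g_b$, independently over $b$. Then $G=D^{-a/2}\sum_bg_bT^b$ is a Gaussian tensor. The mean squared error, divided by $D^{a-1}$, is at most
$$\frac2\lambda\mathbb E[N_b\psi(N_b)]+2\,\mathbb E\big(\sqrt{N_b/\lambda}-1\big)^2\leqslant\frac{8t_0+2}\lambda+2\sup_{t>t_0}\psi(t)$$
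for every $t_0$. Choose $t_0$ and then $\lambda$ large. ∎

**Theorem 10.** Let $d\geqslant C$, $n\geqslant Cd^{r+1}$ and $S\leqslant cd^{r+1}$. For methods with a data-independent sampling order, the conclusion of Theorem 8 holds with components drawn from a fixed, known list of at most $d^C$ functions.

*Proof.* Draw all $T_{v,i}$ in (7) independently from the laws of Lemma 9. There are at most $(2D^{r+1})^\gamma$ possible components. Suppose that a method has error at most $\epsilon n^{-\gamma}$ on all the resulting objectives. Fix a seed for which this bound holds on average over the objectives. The sampling order is now deterministic.

*Step 1: forming players.* Let $n'$ be a constant that is divisible by $P+1$ and is a sufficient number of players for Lemma 7 with silent fraction $1/(P+1)$. Assign to each player $p\leqslant n'$ a phase $h(p)$, using every phase equally often.

Divide the steps into phases as in Theorem 8, with $\rho$ given by (12). Each phase misses at least $\rho n$ indices. We can therefore choose disjoint sets $I_p$ of size $\lfloor\rho n/n'\rfloor$ such that no index of $I_p$ is visited in phase $h(p)$.

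Split each phase into $Q$ consecutive blocks of at most $2n/Q$ steps, where the constant $Q$ is chosen below. Color the blocks independently and uniformly by the players. Let $J_p$ consist of the indices in $I_p$ whose visits all lie in blocks of color $p$. By Jensen's inequality,
$$\mathbb E|J_p|\geqslant|I_p|\,(n')^{-k/|I_p|}\geqslant2c_1n,$$
where $c_1>0$ does not depend on $Q$.

Changing one color changes $|J_p|$ by at most $2n/Q$. The Efron–Stein inequality bounds its variance by $4(P+1)n^2/Q$. For a large constant $Q$, Chebyshev's inequality gives a coloring with all $|J_p|\geqslant c_1n$. Fix this coloring and trim the sets to the common size $N=\lceil c_1n\rceil$.

Player $p$ holds the components indexed by $J_p$, and all other components are public. For each block of color $p$, player $p$ simulates the method and writes the final state. If the block lies in phase $h(p)$, it uses only public components and needs no message. One run thus costs at most $(P+1)QS$ bits, and player $p$ is silent in phase $h(p)$.

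*Step 2: Gaussian inputs.* Given a Gaussian tensor $G_{v,p}$, player $p$ samples $(T_{v,i})_{i\in J_p}$ from the coupling in Lemma 9, independently over $v$. Put
$$H_v=(n'N)^{-1/2}\sum_p\sum_{i\in J_p}T_{v,i},\qquad G_v=(n')^{-1/2}\sum_pG_{v,p}.$$
The coupling errors are independent and centered. Hence $\mathbb E\|H_v-G_v\|_F^2\leqslant\eta D^{a-1}$, where $a$ is the order of the tensor at $v$.

The pairs $(H_v,G_v)$ are independent over $v$, and both members have covariance $I/D$. For any mixture of the two families, every subtree value therefore has covariance $I/D$. Replacing $H_v$ by $G_v$ at one node changes the root value by $D^{1-a}\mathbb E\|H_v-G_v\|_F^2\leqslant\eta$ in mean square. Replacing the nodes one at a time gives
$$\mathbb E\|z_o(H)-z_o(G)\|\leqslant\gamma\sqrt\eta. \tag{13}$$

*Step 3: cancelling the public components.* For $\tau\in\{\pm1\}^V$, multiply every privately held $T_{v,i}$ by $\tau_v$. The resulting objective has the original law. Denote its normalized sums by $W^\tau$ and the method's output by $\hat x^\tau$. By multilinearity,
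$$2^{-\gamma}\sum_\tau\Big(\prod_v\tau_v\Big)z_o(W^\tau)=(n'N/n)^{\gamma/2}z_o(H).$$
The players simulate all $2^\gamma$ runs in parallel and output
$$y=(n'N/n)^{-\gamma/2}(2\theta)^{-\gamma}\sum_\tau\Big(\prod_v\tau_v\Big)\hat x_o^\tau.$$
They use at most $CS$ bits. With $c_0=\frac12(P+1)^{-\gamma/2}$, Lemma 7 gives
$$\mathbb P\big(\|y-z_o(G)\|\geqslant c_0\big)\geqslant1/4. \tag{14}$$

Outside an event of probability at most $2^\gamma\gamma e^{-D}<1/8$, Lemma 6 applies to all the runs. There, by (2) and (13), $\|y-z_o(G)\|$ is bounded by a nonnegative variable of expectation at most
$$C(\sqrt\epsilon+1/n)+\gamma\sqrt\eta.$$
For small constants $\epsilon,\eta$ and large $n$, this is at most $c_0/8$. Markov's inequality then contradicts (14). ∎

### 4.6 Convergence

**Theorem 11.** Fix an integer $r\geqslant1$, numbers $0<l<L$ and a non-integer $\nu>0$, and let $k=\lfloor\nu n\rfloor$. There are $c,C>0$, depending only on $r,l,L,\nu$, such that whenever
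$$n\geqslant C\qquad\text{and}\qquad Cd^r\log(nd)\leqslant S\leqslant cd^{r+1},$$
the optimal error under Assumptions 1 to 3 satisfies
$$c\,k^{-(1+r+\cdots+r^{\lfloor\nu\rfloor})}\leqslant\mathcal E(S)\leqslant C\,k^{-(1+r+\cdots+r^{\lfloor\nu\rfloor})}.$$

*Proof.* Algorithm 1 fits in $S$ bits, so Theorem 4 gives the upper bound. The two bounds on $S$ imply $d\geqslant(C/c)\log n$, so Theorem 8 gives the lower bound. Finally, $k$ and $n$ have the same order. ∎

Theorem 11 also determines the leading constant in the number of steps needed for a polynomial accuracy.

**Corollary 12.** Fix $\lambda>1$ and $\epsilon\in(0,1)$, and let $p$ be the least integer with $\gamma_p\geqslant\lambda$. In the storage range of Theorem 11, with constants that now depend on $r,l,L,\lambda,\epsilon$, worst-case expected error $\mathcal O(n^{-\lambda})$ is attainable in $\lfloor(p+\epsilon)n\rfloor$ steps. It is not attainable in $\lfloor(p-\epsilon)n\rfloor$ steps.

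*Proof.* Apply Theorem 11 with $\nu=p\pm\epsilon$, and note that $\gamma_{p-1}<\lambda\leqslant\gamma_p$. ∎

## 5 Conclusions

We determined the optimal rate on sufficiently smooth, strongly convex finite sums for a fixed non-integer number of epochs and storage between $Cd^r\log(nd)$ and $cd^{r+1}$ bits. Storage sets the branching of the hard tree, the number of epochs sets its height, and the exponent is its size. Between one and two epochs, the rate $\mathcal O(1/k^2)$ sought by Xu and Luo is exactly the best that a constant number of vectors can deliver in high dimension.

Our constants deteriorate as $\nu$ approaches an integer, and at integer $\nu$ the results only place the exponent between its two neighboring values. We have not optimized the dependence on $L/l$. We also do not know whether Theorem 10 extends to sampling orders that depend on the data.

## References

A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

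A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. *ICML*, 2015.

N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 1988.

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

R. Bardenet, A. Doucet and C. Holmes. On Markov chain Monte Carlo methods for tall data. *JMLR*, 2017.

P. Beame, M. Saks, X. Sun and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM*, 2003.

Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

R. Gower, N. Le Roux and F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. *AISTATS*, 2018.

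R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

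B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

X. Xu and X. Luo. Can speed up the convergence rate of stochastic gradient methods to $\mathcal O(1/k^2)$ by a gradient averaging strategy? arXiv:2002.10769, 2020.
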